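# Language Emptiness of Continuous-Time Parametric Timed Automata with One-Sided Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beneš, Bezděk, Larsen and Srba proved that reachability and safety are decidable for continuous-time timed automata with integer parameters when only one clock is compared with parameters. We extend their theorem to a second parametric clock, provided that this clock is *one-sided*: parameters bound it only from above, or only from below. The numbers of parameters and of nonparametric clocks remain arbitrary, and the two clocks may share parameters. For this class, the set of valuations with a nonempty language is effectively Presburger-definable, safety is NEXPTIME-complete, and reachability is $\mathrm{NEXPTIME}^{\mathrm{NP}}$-complete. Safety is NEXPTIME-complete already for one parametric clock. We also show that, with an unrestricted number of parameters, both problems are undecidable for three one-sided clocks that do not all have the same direction. Together with known results, this classifies both problems by the number of parametric clocks and the directions of their bounds.

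## 1 Introduction

Timed automata [1] describe real-time systems by comparing clocks with constants. In the parametric timed automata of Alur, Henzinger and Vardi [2], some of these constants are unknown. A clock that is compared with such an unknown is called *parametric*. The *reachability* problem asks for parameter values that make the language nonempty, and the *safety* problem asks for values that make it empty. Throughout this paper, parameters are nonnegative integers and time is continuous.

Beneš, Bezděk, Larsen and Srba [4] showed that both problems are decidable with one parametric clock, and that reachability is then in NEXPTIME. Their theorem allows any number of parameters and of nonparametric clocks. Tan and Wang [19] recently proved that reachability is undecidable with two clocks and two parameters. Any extension of the theorem of [4] to a second parametric clock must therefore restrict how that clock is used.

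We restrict the direction of its comparisons. A clock has type $\mathsf L$ if parameters occur only as its lower bounds, and type $\mathsf U$ if they occur only as its upper bounds. Type $\mathsf B$ allows both. Watchdogs and deadlines are typical clocks of the first two types.

Table 1 lists our results.

1. For one clock of type $\mathsf B$ and one of type $\mathsf L$ or $\mathsf U$, both problems are decidable, and the set of all suitable valuations is computable (Theorem 2).
2. For this class, safety is NEXPTIME-complete and reachability is $\mathrm{NEXPTIME}^{\mathrm{NP}}$-complete (Theorems 2 and 3). We also obtain the exact complexity of safety for one parametric clock, where [4] gives only decidability.
3. Adding a third parametric clock of any type makes both problems undecidable (Theorem 1).

**Table 1.** Continuous time, any number of integer parameters and of nonparametric clocks. Bold entries are proved here.

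| Parametric clocks | Reachability | Safety |
|---|---|---|
| all $\mathsf L$, or all $\mathsf U$ | in PSPACE [8, 12] | in PSPACE [8] |
| $\mathsf B$ | NEXPTIME-complete [4, 9] | **NEXPTIME-complete** |
| $\mathsf{LU}$, $\mathsf{BL}$, $\mathsf{BU}$ | **NEXPTIME$^{\mathbf{NP}}$-complete** | **NEXPTIME-complete** |
| $\mathsf{BB}$ | undecidable [19] | **undecidable** |
| $\mathsf{LUU}$, $\mathsf{LLU}$ | **undecidable** | **undecidable** |

Every combination missing from the table has at least three clocks, of which one allows lower bounds and another allows upper bounds. It therefore includes a class from the last row.

*Related work.* The discrete-time case with one parametric clock was solved in [2]. Bundala and Ouaknine [9] proved that reachability is NEXPTIME-hard in this case. Bollig, Quaas and Sangnier [5] gave another proof of the matching upper bound for closed guards. For safety we know of no earlier bound below exponential space, which is the bound suggested by the polynomial-space algorithms of Pérez and Raha [16] for one-counter automata with parametric tests.

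With two parametric clocks and a *single* parameter, discrete-time reachability is decidable [9] and EXPSPACE-complete [11]. Three clocks and one parameter give undecidability [4]. If parameters may be rational, one parametric clock together with nonparametric clocks already gives undecidability [15]. See [3] for a survey.

The L/U automata of [8, 12] assign a direction to each *parameter*, which makes the language monotone in the valuation. We assign directions to *clocks*. A parameter may then occur in both directions, so this monotonicity is lost. Bozzelli and La Torre [8] showed that linear constraints between lower-bound and upper-bound parameters cause undecidability. Theorem 1 is in the same spirit, and its point is that three one-sided clocks suffice.

## 2 Definitions

We use the model of [4]. Let $\mathbb N=\{0,1,\dots\}$, and fix finite sets $\mathcal C$ of clocks and $\mathcal P$ of parameters. A *guard* is a conjunction of constraints $c\bowtie k$ with $c\in\mathcal C$, $k\in\mathbb N\cup\mathcal P$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. An *invariant* is a guard that uses only $<$ and $\le$. Constants are written in binary.

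**Definition 1 (Parametric Timed Automaton).** A *parametric timed automaton* (PTA) has finitely many locations, an initial location, a set $F$ of accepting locations, and an invariant $I(\ell)$ for each location $\ell$. Each of its finitely many transitions carries a guard, a letter and a set of clocks to be reset.

A valuation $\gamma:\mathcal P\to\mathbb N$ turns a PTA $A$ into a timed automaton. All clocks start at $0$. A run alternates real delays, which advance all clocks, with transitions whose guards hold. The invariant of the current location must hold throughout. The language $L_\gamma(A)$ consists of the timed words of the runs that end with a transition into $F$. We put $\Gamma(A)=\{\gamma: L_\gamma(A)\ne\emptyset\}$. We omit letters, and often write $p$ for $\gamma(p)$.

**Problem 1 (Reachability).** Given $A$, is $\Gamma(A)\neq\emptyset$?

**Problem 2 (Safety).** Given $A$, is $\Gamma(A)\neq\mathbb N^{\mathcal P}$?

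**Definition 2 (Clock Types).** A clock has type $\mathsf L$ if all its comparisons with parameters, in guards and invariants, use $>$ or $\ge$. It has type $\mathsf U$ if they all use $<$ or $\le$. Clocks of these two types are *one-sided*. Every clock has type $\mathsf B$. For a word $w$ over $\{\mathsf L,\mathsf U,\mathsf B\}$, a *$w$-automaton* is a PTA with $|w|$ designated clocks of the types listed in $w$, in which no other clock is compared with a parameter.

Comparisons with constants are unrestricted for all clocks.

As an example, consider a controller that serves two sensors in consecutive slots, as in the fire alarm system of [4]. A clock $x$ measures slot $i$ by the invariant $x\le p_i$ and the exit guard $x=p_i$. A watchdog $y$ is reset at the start of each frame and leads to an error under the guard $y>p_3$. This is a $\mathsf{BL}$-automaton, and it is safe exactly when $p_1+p_2\le p_3$. It has two parametric clocks and three parameters, and it is not an L/U automaton.

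We use the standard description of $\mathrm{NEXPTIME}^{\mathrm{NP}}$ as the class of languages $\{w:\exists X\,\forall Y\,R(w,X,Y)\}$. Here $X,Y$ are bit strings of length $2^{\mathrm{poly}(|w|)}$, and $R$ is decidable in time $2^{\mathrm{poly}(|w|)}$. Omitting $Y$ gives NEXPTIME.

## 3 Undecidability for Three One-Sided Clocks

We reduce from Hilbert's tenth problem [14] in the following form: it is undecidable whether a finite system of equations $u=1$, $u+v=w$ and $uv=w$ has a solution in positive integers.

A *gadget* is a part of a PTA with an entry and an exit, whose first transition resets all clocks. It is *passable* under a valuation if its exit can be reached from its entry. Composing gadgets in series gives conjunction, and offering a choice gives disjunction.

*Sums.* Let $x$ have type $\mathsf L$ and $y$ type $\mathsf U$, and let $u,v,w$ be parameters or constants. After the initial reset, the paths

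$$\bullet\xrightarrow{x\ge u,\ x:=0}\bullet\xrightarrow{x\ge v\,\wedge\, y\le w}\bullet
\qquad\text{and}\qquad
\bullet\xrightarrow{y\le u,\ y:=0}\bullet\xrightarrow{y\le v\,\wedge\, x\ge w}\bullet$$

are passable iff $u+v\le w$ and iff $u+v\ge w$, respectively. Making the comparison with $w$ strict gives $u+v<w$ and $u+v>w$. We treat $u=1$ as $u+0=1$.

*Products.* Let $\alpha,\beta,\alpha',\beta',r,r^-,r^+$ be parameters or constants. The *drift gadget* has clocks $x,y,z$ and works in rounds. Round $0$ begins with the initial reset. Each later round begins with a transition that tests $x\ge r$ and resets $x$. In every round, $y$ and $z$ are each reset exactly once, in either order, under the following guards.

| | reset of $y$ | reset of $z$ |
|---|---|---|
| round $0$ | $y\le\beta$ | $z\le 0$ |
| later rounds | $y\le r^-$ | $z\le r^+$ |
| in addition, in the last round | $x\ge0$ | $x\ge\beta'$ |

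The gadget guesses which round is the last, possibly round $0$, and exits after the two resets of that round. Its clocks have types $\mathsf{LUU}$. The *dual gadget* is obtained by exchanging $\le$ and $\ge$ in all guards, and has types $\mathsf{LLU}$.

**Lemma 1.** *Assume $r^-+\alpha=r$, $r+\alpha'=r^+$ and $\beta,\beta'\le r$. The drift gadget is passable iff some $k\in\mathbb N$ satisfies $k\alpha\le\beta$ and $k\alpha'\ge\beta'$. The dual gadget is passable iff some $k\in\mathbb N$ satisfies $k\alpha\ge\beta$ and $k\alpha'\le\beta'$.*

*Proof.* Consider a passage through the drift gadget with rounds $0,\dots,k$. Let round $i$ begin at time $s_i$, and let it reset $y$ and $z$ at times $s_i+a_i$ and $s_i+a_i'$. Since $s_{i+1}-s_i\ge r$, the guards give

$$a_0\le\beta,\qquad a_{i+1}\le a_i-\alpha,\qquad a_k\ge0,$$
$$a'_0\le0,\qquad a'_{i+1}\le a'_i+\alpha',\qquad a'_k\ge\beta'.$$

Hence $k\alpha\le\beta$ and $k\alpha'\ge\beta'$. For the dual gadget, all these inequalities are reversed.

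Conversely, given $k$, put $s_i=ir$, $a_i=\max(\beta-i\alpha,0)$ and $a_i'=\min(i\alpha',\beta')$. These offsets lie in $[0,r]$. For either gadget, its assumption on $k$ makes all guards hold. ∎

Taking $(\alpha,\beta,\alpha',\beta')$ to be $(u,w,1,v)$ or $(1,v,u,w)$, the drift gadget tests $uv\le w$ or $uv\ge w$, respectively. The dual gadget performs the same two tests in the opposite order.

**Theorem 1.** *With an unrestricted number of integer parameters, reachability and safety are undecidable for $\mathsf{LUU}$-automata and for $\mathsf{LLU}$-automata, and safety is undecidable for $\mathsf{BB}$-automata. No nonparametric clocks are needed.*

*Proof.* Take a system of equations and regard its unknowns as parameters. Add fresh parameters and the linear equations

$$u^-+1=u,\quad u+1=u^+,\quad u^++\bar u=r,\quad r_\alpha^-+\alpha=r,\quad r+\alpha=r_\alpha^+,$$

where $u$ ranges over the unknowns, and $\alpha$ over the unknowns and the constant $1$. These equations force the unknowns to be positive, and they can be satisfied for any positive values of the unknowns. They also provide the assumptions of Lemma 1 for every test used below.

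For reachability, put in series the gadgets for $\le$ and $\ge$ of every equation. For safety, offer a choice among the gadgets for $<$ and $>$ of every linear equation, and the gadgets for $uv\le w^-$ and $uv\ge w^+$ of every equation $uv=w$. The first automaton has a nonempty language exactly when all equations hold. The second has an empty language exactly when all equations hold.

For $\mathsf{BB}$-automata we use the classical definition of multiplication through least common multiples [17, 7]. Let $f(u)=u(u+1)$. Since $f(u+v)=f(u)+f(v)+2uv$, we may start from a system whose only nonlinear equations have the form $w=f(u)$. Extend it by linear equations as above. For positive $u$ and $w$, the equation $w=f(u)$ fails iff

$$u\nmid w,\quad\text{or}\quad u+1\nmid w,\quad\text{or}\quad w=iu+j(u+1)\text{ for some }i,j\ge1.$$

Indeed, let $w=ku(u+1)$. If $k\ge2$, take $i=u+1$ and $j=(k-1)u$. If $k=1$, such a representation would give $u\mid j$ and hence $i\le0$.

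To test $u\nmid w$, repeat the transition $(x=u,\ x:=0)$ any number of times, and exit under $0<x<u\wedge y=w$. The same gadget with $u^+$ tests the second condition. For the third, take $(x=u,\ x:=0)$ at least once, then $(x=u^+,\ x:=0)$ at least once, and exit under $x=0\wedge y=w$. These gadgets replace the product gadgets in the safety construction. ∎

## 4 Decidability with a Second, One-Sided Clock

Let $x$ be the unrestricted clock and $y$ the one-sided clock. We first remove continuous time and the nonparametric clocks. After this step, smaller values of $y$ enable more runs if $y$ has type $\mathsf U$, and larger values do so if it has type $\mathsf L$. In this respect $y$ resembles an energy level with a weak upper bound [6].

Emptiness can therefore be certified by finitely many numbers: the best value of $y$ for each state and each threshold of $x$. We show that these numbers interact only through congruences and difference constraints. This lets us eliminate them and bound the parameters.

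*Tick Automata.* We use a variant of the 0/1-timed automata of [2, 4]. Let $\Theta=\{p,p+1:p\in\mathcal P\}$. A *tick automaton* is a finite graph with an initial state $q_0$, a final state $q_f$, and integer clocks $x,y$ that start at $0$. Each edge is of one of four kinds:

- a *tick*, which increments both clocks;
- an $\varepsilon$-edge, which does nothing;
- a reset of one clock;
- a test $c<\theta$ or $c\ge\theta$, with $c\in\{x,y\}$ and $\theta\in\Theta$.

The *duration* of a path is its number of ticks. The *size* of the automaton counts its states, edges and parameters. The next lemma is a region construction [1], and plays the role of the corner-point abstraction in [4].

**Lemma 2.** *From a PTA $A$ whose parametric clocks are among $x,y$, one can construct in exponential time a tick automaton in which $q_f$ is reachable under $\gamma$ iff $\gamma\in\Gamma(A)$. The construction preserves the types of $x$ and $y$.*

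*Proof.* Describe a configuration at absolute time $\tau$ by its location and the times $\rho_c$ at which the clocks were last reset. Put $\hat c=\lfloor\tau\rfloor-\lfloor\rho_c\rfloor$ and $\delta_c=\mathrm{fr}(\tau)-\mathrm{fr}(\rho_c)$, where $\mathrm{fr}$ is the fractional part. The value of $c$ is $\hat c+\delta_c$, and $|\delta_c|<1$. So for every integer $k$,

$$c<k\iff \hat c<k+[\delta_c<0],\qquad c\le k\iff\hat c<k+[\delta_c\le0],\tag{1}$$

where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. The constraints $\ge$ and $>$ are the negations of these, and equality is a conjunction.

Let $M$ be the largest constant of $A$. The *abstract state* consists of the location, the order (with ties) of the numbers $0$, $\mathrm{fr}(\tau)$ and $\mathrm{fr}(\rho_c)$, and the values $\min(\hat c,M+1)$. There are exponentially many abstract states.

As time passes, $\mathrm{fr}(\tau)$ moves cyclically through the points $0,\mathrm{fr}(\rho_c)$ and the open intervals between them. All $\hat c$ increase by one when it returns to $0$, and are otherwise unchanged. Thus every abstract state has a unique time successor. We join it to that successor by a tick if $\mathrm{fr}(\tau)$ returns to $0$, and by an $\varepsilon$-edge otherwise.

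Now take a transition from $\ell$ to $\ell'$ with guard $g$ and reset set $R$. From each abstract state with location $\ell$, add a chain of edges that tests $I(\ell)\wedge g$, resets $R\cap\{x,y\}$, and tests $I(\ell')$. The chain ends in the abstract state obtained by setting $\rho_c=\tau$ for $c\in R$. By (1), the abstract states decide all comparisons with constants, and we omit the chain if one fails. Also by (1), each inequality with a parameter becomes a test of the same direction. If $\ell'\in F$, add a second copy of the chain that ends in $q_f$. Invariants are upper bounds, so it suffices to test them at the end of each delay.

Map a configuration to its abstract state together with $(\hat x,\hat y)$. Every delay or transition of $A$ is mapped to a path. Conversely, a sequence of time edges followed by a chain, executed from the image of a configuration, is realised by a delay and a transition from that configuration. The lemma follows by induction on the length of runs. ∎

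*Simple Predicates.* A *form* is an affine function $\lambda$ of the parameters with integer coefficients. Its *norm* is the sum of the absolute values of its coefficients, including the constant term.

Consider pairs $(u,\gamma)$ with $u\in\mathbb N^m$, and put $u_0=0$. Two pairs are *$K$-equivalent* if they are componentwise congruent modulo $K$ and satisfy the same constraints

$$u_i-u_j\le\lambda(\gamma)\qquad(0\le i,j\le m,\ \ \lambda\text{ of norm at most }K).\tag{2}$$

A predicate is *$K$-simple* if it does not distinguish $K$-equivalent pairs. Such predicates are closed under Boolean operations, and remain simple when $K$ is replaced by a multiple. The case $m=0$ defines these notions for valuations alone.

**Lemma 3.** *(a) If $\Phi(u,\gamma)$ is $K$-simple, then $\exists u\,\Phi(u,\gamma)$ is $2(m+1)K$-simple.*

*(b) Every $K$-equivalence class of valuations has a member whose bit length is polynomial in $|\mathcal P|$ and $\log K$.*

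*Proof.* (a) Suppose that $\Phi(u,\gamma)$ holds and that $\gamma'$ is $2(m+1)K$-equivalent to $\gamma$. Collect the constraints (2) that hold at $(u,\gamma)$, and the negations of those that fail. All have the shape $u_i-u_j\le\lambda$ with norm at most $K+1$. It suffices to satisfy them at $\gamma'$ by a vector $u'=u+Kv$ with $v$ integral and $v_0=0$. They include $u_i\ge0$, so $u'$ will be nonnegative.

In terms of $v$, such a constraint reads

$$v_i-v_j\le\big(\lambda(\gamma')-u_i+u_j-\varrho\big)/K,$$

where $\varrho\in[0,K-1]$ is the remainder of $\lambda(\gamma')-u_i+u_j$ modulo $K$. This remainder is the same for $\gamma$ and $\gamma'$.

A system of difference constraints with integer bounds has an integer solution iff its graph has no simple cycle of negative weight. Along a simple cycle the terms $u_i$ cancel. So $K$ times its weight is the value at $\gamma'$ of the form $\sum(\lambda-\varrho)$, whose norm is at most $2(m+1)K$. This form is nonnegative at $\gamma$, where $v=0$ is a solution. Hence it is nonnegative at $\gamma'$. A solution therefore exists, and we translate it so that $v_0=0$.

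(b) Write $\gamma=\gamma_0+Kv$, where $\gamma_0$ is the vector of remainders. The class is then given by a system $Cv\le c$ with entries of absolute value at most $K^2+1$. If such a system has an integer solution, it has one whose entries are bounded by $|\mathcal P|+1$ times the largest absolute subdeterminant of $(C\ c)$; see [10] or [18, Theorem 17.1]. These subdeterminants are at most $(|\mathcal P|+1)!\,(K^2+1)^{|\mathcal P|+1}$. ∎

*Runs of a Single One-Sided Clock.* Let $G$ be a tick automaton that uses only the clock $y$, of type $\mathsf U$ or $\mathsf L$. Fix states $s,f$, a form $T$ of norm at most $4$, and ${\bowtie}\in\{\le,=,\ge\}$. The corresponding *query* is the following predicate of $(a,b,\gamma)$:

> $G$ has a run of duration $\bowtie T(\gamma)$ from $(s,a)$ to some $(f,a')$, where $a'<b$ for type $\mathsf U$ and $a'>b$ for type $\mathsf L$.

We also allow queries that omit the condition on $a'$.

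**Lemma 4.** *A query on an automaton of size at most $N$ can be evaluated in time polynomial in $N$ and the bit length of $(a,b,\gamma)$. It is $K$-simple for a computable $K\le2^{\mathrm{poly}(N)}$ that depends only on $N$.*

The proof is in Appendix A. It treats $\le$ and $\ge$ as shortest and longest path problems, and reduces exact durations to these by pumping.

*Certificates of Emptiness.* Fix a tick automaton of size $n$ in which $y$ is one-sided. For a valuation $\gamma$, let $0=h_0<\dots<h_k=H$ be the distinct values among $0$ and the members of $\Theta$, and let $h_{k+1}=\infty$. Every test has a constant outcome on each interval $[h_j,h_{j+1})$.

For values of $y$, define a total preorder by

$$a\preceq b\iff\begin{cases}\min(a,H)\le\min(b,H)&\text{for type }\mathsf U,\\ \min(a,H)\ge\min(b,H)&\text{for type }\mathsf L.\end{cases}$$

Ticks and resets preserve $\preceq$. If $a\preceq b$, every test passed by $b$ is passed by $a$. Writing configurations as (state, $x$, $y$), we obtain the following *replay property*: if $a\preceq b$, any path executable from $(q,h,b)$ is executable from $(q,h,a)$, and the final values of $y$ are again related by $\preceq$.

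A *leg* from $(q,h_j,a)$ is a run that first keeps $x$ in $[h_j,h_{j+1})$ without resetting it, and then ends in one of three ways:

1. it stops in $q_f$, in which case it is *accepting*;
2. it resets $x$;
3. it takes a tick that brings $x$ to $h_{j+1}$.

Every run from the initial configuration to $q_f$ is a sequence of legs, the last of which is accepting.

A *certificate* is a partial function $e$ from pairs $(q,j)$, with $j\le k$, to $\{0,\dots,H\}$. It *covers* $(q,h_j,a)$ if $e(q,j)$ is defined and $e(q,j)\preceq a$. It is *valid* if it covers $(q_0,0,0)$ and, for each $(q,j)$ in its domain, every leg from $(q,h_j,e(q,j))$ is nonaccepting and ends in a covered configuration.

**Lemma 5.** *The state $q_f$ is unreachable under $\gamma$ iff there is a valid certificate.*

*Proof.* Let $e$ be valid. By the replay property, a leg from any covered configuration is nonaccepting and ends in a covered configuration. Induction on the number of legs shows that $q_f$ is unreachable.

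Conversely, suppose that $q_f$ is unreachable. Let $e(q,j)$ be the $\preceq$-least value of $\min(a,H)$ over the reachable configurations $(q,h_j,a)$, and leave it undefined if there are none. Then $e$ covers all reachable configurations of this shape. A leg from $(q,h_j,e(q,j))$ can be replayed from a reachable configuration, so it is nonaccepting. The replay ends in a reachable, hence covered, configuration. By transitivity of $\preceq$, the end of the original leg is covered too. ∎

**Lemma 6.** *Validity of $e$ under $\gamma$ is decidable in time polynomial in $n$ and the bit length of $\gamma$. For each fixed domain, validity is a $K$-simple predicate of the values of $e$ and of $\gamma$, where $K\le2^{\mathrm{poly}(n)}$ is computable and depends only on $n$.*

*Proof.* Obtain a one-clock automaton $G_j$ by deleting the resets of $x$ and the tests on $x$ that fail at $h_j$, and turning the other tests on $x$ into $\varepsilon$-edges. For $j<k$, let $\Delta=h_{j+1}-h_j$. Both $\Delta$ and $\Delta-1$ are given by forms of norm at most $4$. The three kinds of legs from $(q,h_j,a)$ correspond to the following runs from $(q,a)$:

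1. runs of $G_j$ to $q_f$ of duration at most $\Delta-1$;
2. runs of $G_j$ to the source of a chosen reset of $x$, of duration at most $\Delta-1$;
3. runs of duration exactly $\Delta$ to a new sink, which is added to $G_j$ and entered only by a copy of a chosen tick edge.

For $j=k$ there is no third kind, and the condition on the duration in the first two becomes $\ge0$.

A final configuration $(q',h_{j'},a')$ is uncovered whenever $e(q',j')$ is undefined. If $e(q',j')=b$, it is uncovered iff $a'<b$ for type $\mathsf U$, and iff $b<H$ and $a'>b$ for type $\mathsf L$.

Thus validity is a Boolean combination of polynomially many queries and of comparisons of values of $e$ with $0$ and $H$. Which combination it is depends only on the domain of $e$ and on the order of $\Theta\cup\{0\}$ under $\gamma$. Equivalent valuations have the same order, so both claims follow from Lemma 4. ∎

We can now prove the main theorem.

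**Theorem 2.** *Consider $\mathsf{BL}$-automata and $\mathsf{BU}$-automata in continuous time, with any number of integer parameters and of nonparametric clocks. A quantifier-free Presburger formula (with congruences) defining $\Gamma(A)$ is computable from $A$. The safety problem is in NEXPTIME, and the reachability problem is in $\mathrm{NEXPTIME}^{\mathrm{NP}}$.*

*Proof.* Lemma 2 gives a tick automaton of size $n\le2^{\mathrm{poly}(|A|)}$. Represent the values of a certificate by $m=n(2n+1)$ variables, ignoring those outside its domain. Apply Lemmas 6 and 3(a) to each domain, and take the union over all domains. By Lemma 5, the complement of $\Gamma(A)$ is $K'$-simple for a computable $K'\le2^{\mathrm{poly}(n)}$. Hence so is $\Gamma(A)$.

By Lemma 3(b), every $K'$-equivalence class has a representative with $\mathrm{poly}(n)$ bits. Certificates for such a valuation also have $\mathrm{poly}(n)$ bits, and Lemma 6 checks them in time $\mathrm{poly}(n)$.

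Safety holds iff *some* valuation of this size has *some* valid certificate. Reachability holds iff for *some* valuation of this size, *every* certificate is invalid. This gives the two complexity bounds.

Finally, each equivalence class is defined by a finite conjunction of linear inequalities and congruences. The disjunction over the representatives that have no valid certificate defines $\Gamma(A)$. ∎

In particular, both problems remain decidable when the valuation must satisfy a given Presburger formula.

## 5 Matching Lower Bounds

As in [9, 11], we encode exponentially many bits in the remainders of a number modulo small primes. As in [2, 4], we store a number as the offset between the resets of two clocks.

*Controllers.* A *controller* has a memory of polynomially many bits and acts at times $1,2,3,\dots$. In each step it guesses some bits. From these and the memory, a polynomial-size Boolean circuit determines the next memory, which parametric tests must succeed now, which parametric clocks are then reset, and whether to accept, block or continue.

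Polynomially many nonparametric clocks implement a controller, by the usual method of storing bits in clocks [1]. A step begins with $(t=1,\ t:=0)$, and all its other transitions require $t=0$. There is one clock for each memory bit, guessed bit and gate. Each of these is at least $1$ when the step begins, and a memory bit is true iff its clock equals $1$. The automaton visits the guessed bits and the gates in topological order. It resets the clocks of those that are true, so later guards can read them by comparison with $0$. It then performs the prescribed tests and resets. Finally, it resets the memory clocks whose next value is true. The initial memory is all true.

*Encoding.* Let $\mathcal L\in\mathrm{NEXPTIME}^{\mathrm{NP}}$. We may assume that

$$w\in\mathcal L\iff\exists X\,\forall Y:\ \mathcal M\text{ accepts }(w,X,Y),$$

where $X,Y\in\{0,1\}^m$ with $m=2^{\mathrm{poly}(|w|)}$, and $\mathcal M$ is a deterministic, always halting machine that uses space $\mathrm{poly}(|w|)$ and reads bits of $X$ and $Y$ by their indices. To obtain this form, append to $Y$ a purported computation table of the exponential-time predicate. Let $\mathcal M$ accept unless the table is correct and rejecting. For NEXPTIME, omit $Y$, append the table to $X$, and check that it is correct and accepting.

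Let $\pi_1<\pi_2<\cdots$ be the primes. The first $2m+1$ of them have polynomially many bits and can be computed in polynomial space. For positive integers $p$ and $d$, and $1\le i\le m$, put

$$X(p)_i=1\iff\pi_i\mid p,\qquad Y(d)_i=1\iff\pi_{m+i}\mid d.$$

Every $X$ is some $X(p)$. Every $Y$ is $Y(d)$ for some $d\le\Pi$, where $\Pi=\pi_{m+1}\cdots\pi_{2m}$.

**Lemma 7.** *Safety is NEXPTIME-hard for $\mathsf B$-automata with one parameter.*

*Proof.* At time $1$ the controller may test $x>p$ and accept, so the valuation $p=0$ is unsafe. Otherwise it simulates $\mathcal M$. To read bit $i$, it computes $\pi_i$, resets $x$, and counts steps modulo $\pi_i$ until a guessed step at which it tests $x=p$. It accepts if $\mathcal M$ rejects. For $p\ge1$, the language is empty iff $\mathcal M$ accepts $(w,X(p))$. ∎

**Lemma 8.** *Reachability is $\mathrm{NEXPTIME}^{\mathrm{NP}}$-hard for $\mathsf{LU}$-automata with one parameter.*

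*Proof.* At time $3$ the controller tests $y\le p$, which ensures $p\ge3$. It then resets $x$ and $y$ alternately, at times $s_0<t_0<s_1<t_1<\cdots$. Here $s_0=3$ and $t_0=4$, and the other times are guessed. *Round $i$* lasts from $s_i$ to $s_{i+1}$, and its *offset* is $d_i=t_i-s_i$.

Rounds are grouped into *passes*. A pass executes the following polynomial-space program, one step per round: check that $\pi_{m+1},\dots,\pi_{2m+1}$ divide $p$, and then that $\mathcal M$ accepts $(w,X(p),Y(d))$. The controller blocks if a check fails. A divisibility question in round $i$ is answered with $s_{i+1}-s_i$ in place of $p$ and $d_i$ in place of $d$, by counting modulo the relevant prime.

Let $g_i=1$ if round $i$ completes a pass, and $g_i=0$ otherwise. The controller tests $x\ge p$ at time $s_{i+1}$, and $y\le p$ at time $t_{i+1}-g_i$. After completing a pass, it may finish instead of performing another. It then tests $x\ge p$ one step after the next reset of $y$, and accepts. This last test says that the final offset is at least $p-1$.

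Suppose that $X$ witnesses $w\in\mathcal L$. Take $p=\Pi\,\pi_{2m+1}\prod_{X_i=1}\pi_i$. Let every round have length $p$, and use offset $j$ throughout pass $j$, for $j=1,\dots,p-2$. All checks succeed, and the controller finishes with offset $p-1$.

Conversely, take an accepting run. Its tests give $s_{i+1}-s_i\ge p$ and $t_{i+1}-t_i\le p+g_i$, so

$$d_{i+1}\le d_i+g_i-(s_{i+1}-s_i-p).$$

Hence a pass increases the offset by at most one. If it does increase the offset, all its rounds have length exactly $p$ and the same offset, so all its questions are answered correctly for that offset.

The offset starts at $1$ and ends at $p-1$ or more. For $1\le d\le p-2$, the first pass after which the offset exceeds $d$ is therefore a correct execution of the program for $(p,d)$. There is at least one such pass, so $\Pi\,\pi_{2m+1}$ divides $p$, and $p-2\ge\Pi$. Thus $\mathcal M$ accepts $(w,X(p),Y)$ for every $Y$. ∎

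A clock of type $\mathsf B$ can be replaced by two clocks of types $\mathsf L$ and $\mathsf U$ that are always reset together. Theorem 2 and the two lemmas therefore give the following.

**Theorem 3.** *Over integer parameters, with any number of nonparametric clocks, safety is NEXPTIME-complete for $\mathsf B$-, $\mathsf{LU}$-, $\mathsf{BL}$- and $\mathsf{BU}$-automata. Reachability is $\mathrm{NEXPTIME}^{\mathrm{NP}}$-complete for $\mathsf{LU}$-, $\mathsf{BL}$- and $\mathsf{BU}$-automata. The lower bounds hold with a single parameter.*

## 6 Conclusion

The decidability theorem for one parametric clock extends to a second, one-sided clock. This costs nothing for safety and one quantifier alternation for reachability. When the number of parameters is unrestricted, neither problem stays decidable if the second clock is made two-sided or a third parametric clock is added.

Our reduction for three one-sided clocks uses many parameters. We leave open how few suffice, and in particular whether the two problems are decidable for $\mathsf{LUU}$- and $\mathsf{LLU}$-automata with one parameter.

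## A Appendix: Proof of Lemma 4

**Lemma 4.** *A query on an automaton of size at most $N$ can be evaluated in time polynomial in $N$ and the bit length of $(a,b,\gamma)$. It is $K$-simple for a computable $K\le2^{\mathrm{poly}(N)}$ that depends only on $N$.*

We first treat inequalities. Splitting the range of a single clock at its thresholds is standard [13]. We must also track how $a$ and $b$ enter the result.

**Lemma 9.** *Lemma 4 holds for queries with ${\bowtie}\in\{\le,\ge\}$.*

*Proof.* Add a sink $f'$ and an edge from $f$ to $f'$ that expresses the final condition. This edge tests $y<b$ or $y\ge b+1$, or is an $\varepsilon$-edge. Let $N$ bound the size of the enlarged automaton.

Resets cut a run into *phases*. A phase starts in a configuration $(q,a_0)$, which is either $(s,a)$ or the target of a reset edge with $a_0=0$. It ends in a state $q'$, which is either the source of a reset edge or $f'$. For each such choice, let $S$ be the set of values $a_1$ for which there is a reset-free run from $(q,a_0)$ to $(q',a_1)$.

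The *marks* of this choice are $a_0$, the members of $\Theta$ and, only if $q'=f'$, the threshold of the final test. If $q'\ne f'$, the final edge cannot be used, and we disregard it.

*Membership in $S$.* Let $E$ be the Boolean matrix of the tick edges. Let $Z_v$ be the reflexive and transitive closure of the $\varepsilon$-edges and the tests that succeed at value $v$. For $a_1\ge a_0$, membership of $a_1$ in $S$ is the $(q,q')$ entry of

$$Z_{a_0}(EZ_{a_0+1})\cdots(EZ_{a_1}).$$

We have $Z_v=Z_{v-1}$ unless $v$ is a mark. So the product groups into $O(N)$ matrix powers. Up to $\pm1$, each exponent is the difference of two numbers among $a_1$ and the marks. Repeated squaring decides membership in polynomial time.

Every Boolean matrix $J$ of dimension at most $N$ satisfies

$$J^{k+N!}=J^k\qquad\text{for all }k\ge k_0:=N+N^2N!.$$

Indeed, a walk of length at least $N$ contains a cycle whose length divides $N!$. Thus $J^N\le J^{N+N!}\le J^{N+2N!}\le\cdots$ entrywise. At most $N^2$ of these inequalities are strict, and an equality can be multiplied by any power of $J$.

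Membership in $S$ is therefore determined by two kinds of data about $a_1$ and the marks: their remainders modulo $N!$, and the comparisons of their pairwise differences with integers of absolute value at most $k_0+1$.

*The extremes of $S$.* Suppose that $a_1\in S$ is at distance more than $N$ from every mark. A witnessing run visits all the values $a_1-N,\dots,a_1$, and two of them in the same state. This gives a cycle of some duration $d\in[1,N]$. Tests have constant outcomes on $[a_1-N,a_1+N]$, so the cycle can be deleted or repeated once. Hence $a_1-d$ and $a_1+d$ belong to $S$.

It follows that $\min S$ and $\max S$, when they exist, are within distance $N$ of a mark. It also follows that $S$ is infinite iff it meets $(\mu+N,\mu+2N]$, where $\mu$ is the largest mark. Call a number a *candidate* if it is within distance $2N$ of a mark. Testing the polynomially many candidates determines whether $S$ is empty and, if it is not, gives $\min S$ and $\sup S$.

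*Combining phases.* Build a graph whose nodes are *start*, *end* and the reset edges of $G$. Each choice of phase with $S\ne\emptyset$ gives an arc. Its weight is $\min S-a_0$ for a query with $\le$, and $\sup S-a_0$ for a query with $\ge$. Weights are nonnegative and may be infinite. Once the sequence of reset edges is fixed, the phases can be chosen independently.

A query with $\le$ therefore holds iff some simple path from *start* to *end* has weight at most $T(\gamma)$. A query with $\ge$ holds iff some such path has weight at least $T(\gamma)$, or some simple cycle of positive weight lies on a walk from *start* to *end*. The first condition is a shortest path problem. For the second, discard the nodes that lie on no such walk, and look for a positive arc inside a strongly connected component. If there is none, compute a longest path in the acyclic graph of components. Both procedures take polynomial time.

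*Simplicity.* Let $K=\kappa N^2N!$ for a sufficiently large absolute integer constant $\kappa$. Every candidate is the value of a term $a+c$, $b+c$, $p+c$ or $c$, with $p\in\mathcal P$ and $|c|\le2N+1$. By the description of membership above, two $K$-equivalent triples $(a,b,\gamma)$ agree on which of these terms belong to each set $S$. They also agree on the order of the terms. They thus give the same arcs, the same infinite weights, and the same term for each finite weight.

In these weights, $a$ occurs only on arcs leaving *start*, with coefficient $0$ or $-1$. Similarly, $b$ occurs only on arcs entering *end*, with coefficient $0$ or $1$. A finite weight of a simple path is therefore one of

$$\lambda,\qquad\lambda-a,\qquad\lambda+b,\qquad\lambda+b-a,$$

where $\lambda$ is a form of norm $O(N^2)$. A finite weight of a simple cycle is just such a form. Their comparisons with $T(\gamma)$ and $0$ are constraints of shape (2). So the two triples give the same answer. ∎

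We turn to exact durations, where we use that $y$ is one-sided. Assume $N\ge2$ and put $D=N^2$. A *loop* of a path is a contiguous part that

- starts and ends in the same state,
- has duration between $1$ and $D$, and
- either contains no reset, or both directly follows a reset and ends with a reset.

Call a run *successful* if it leads from $(s,a)$ to $f$ and satisfies the final condition of the query, if there is one.

**Lemma 10.** *(a) Every contiguous part of duration $D$ of a path contains a loop.*

*(b) For type $\mathsf L$, repeating a loop of a successful run gives a successful run.*

*(c) For type $\mathsf U$, deleting a loop of a successful run gives a successful run, and all loops disjoint from it remain loops.*

*Proof.* (a) If the part contains a reset-free stretch with $N$ ticks, a state repeats within it at two different times, which gives a loop. Otherwise, cut the part after each reset. Every piece has at most $N-1$ ticks, so at least $N+2$ pieces have positive duration. At least $N$ of these directly follow a reset and end with a reset. Take the first $N$ such pieces. Among the state at the start of the first and the states at the ends of all $N$, two coincide. The part between them is a loop, of duration at most $N(N-1)$.

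(b), (c) The value of $y$ at the start of a loop is at most its value at the end. If the loop is repeated, the new copy and the rest of the run are executed with values that are no smaller than before. If it is deleted, the rest is executed with values that are no larger. In the respective cases, all tests and the final condition still hold.

Deletion could affect a disjoint loop only by removing the reset that directly precedes it. The deleted loop then contains a reset, so it directly follows a reset itself. That reset takes the place of the removed one. ∎

**Lemma 11.** *Let $t\ge4D^3$. There is a successful run of duration $t$ iff, for some $d\in[1,D]$, there is a successful run that contains $D$ disjoint loops of duration $d$ and whose duration $t'$ satisfies $t'\equiv t\pmod d$, with $t'\le t$ for type $\mathsf L$ and $t'\ge t$ for type $\mathsf U$.*

*Proof.* A run of duration at least $4D^3$ contains $4D^2$ consecutive blocks of duration $D$. Each block contains a loop, and among any $D^2$ of these loops, $D$ have the same duration. This proves the forward direction, with $t'=t$.

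For the converse with type $\mathsf L$, insert $(t-t')/d$ further copies of one of the loops.

For type $\mathsf U$, call the $D$ given loops *reserved*. Suppose that $t'-t>dD$, and take blocks as above. Each reserved loop meets at most three blocks, so at least $D^2$ blocks avoid all reserved loops. These blocks contain $d$ disjoint loops of some common duration $d'\le D$. Delete them. The run remains successful and keeps its reserved loops. Its duration decreases by $dd'\le dD$, so it stays above $t$ and congruent to $t$ modulo $d$.

Repeat this until $t'-t\le dD$. Then delete $(t'-t)/d$ of the reserved loops. ∎

*Proof of Lemma 4.* By Lemma 9, only queries for an exact duration $t=T(\gamma)$ remain. If $t<0$, the answer is negative. If $0\le t<4D^3$, take the product of $G$ with a counter that accepts after exactly $t$ ticks, and ask for a successful run of duration $\ge0$.

If $t\ge4D^3$, use Lemma 11. For each $d\le D$, a nondeterministic finite automaton of size $\mathrm{poly}(N)$ recognises the paths of $G$ that contain $D$ disjoint loops of duration $d$ and have duration congruent to $t$ modulo $d$. It stores the duration modulo $d$, the number of loops found, and whether the last edge was a reset. Inside a guessed loop, it also stores the first state, the duration so far, and whether the loop is to be reset-free. Take the product of $G$ with this automaton, and ask for a successful run of duration $\le T(\gamma)$ for type $\mathsf L$, or $\ge T(\gamma)$ for type $\mathsf U$.

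In each product, $\varepsilon$-edges join the accepting copies of $f$ to a single target. The original query is thus a disjunction of at most $D$ queries covered by Lemma 9, on automata with a common size bound $\mathrm{poly}(N)$. This gives the time bound.

These automata depend on $\gamma$ only through the comparisons of $t$ with $0,\dots,4D^3$ and the remainder of $t$ modulo $D!$. Multiply the constant given by Lemma 9 by $(4D^3+4)\,D!$, and call the result $K$. Then $K$-equivalent triples lead to the same queries and to the same answers, and $K\le2^{\mathrm{poly}(N)}$. ∎
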